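# An Augmented Lagrangian Line Search with Penalty-Independent Asymptotic Rates for Successive Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

In successive quadratic programming (SQP), a penalty parameter that is too small permits cycling, and one that is too large shortens the steps. We give an augmented Lagrangian line search that limits the second effect. It keeps the ordinary SQP direction and needs only function values at trial points. Each test requires one bound-constrained convex quadratic program (QP).

We assume Lipschitz gradients, bounded and uniformly positive definite Hessian approximations, and solvable QPs with bounded multipliers. Linear independence and strict complementarity are not assumed. The penalty parameters then stay bounded, and every accumulation point is a Kuhn–Tucker point.

Suppose also that the constraint gradients are bounded, that the exact penalty function has a lower bound $f_{\rm low}$, and that the parameters exceed explicit thresholds. Then, outside a bounded number of iterations, a step is cut only if the Lagrangian of an approximate multiplier curves too much along a nearly tangent direction. Let $\rho$ bound this curvature. With Hessian approximation $\rho I$ and a feasible start, an $\epsilon$-Kuhn–Tucker point is found within

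$$48\rho\,(f(x^0)-f_{\rm low})\,\epsilon^{-2}+O(\epsilon^{-1})$$

iterations. The leading term contains no penalty parameter and is optimal up to a constant factor, even without constraints. For twice continuously differentiable problems, quadratic growth of the exact penalty function with modulus $\gamma$ gives an asymptotic linear rate that depends only on $\rho/\gamma$. An example shows that backtracking on the merit functions of Han, Powell, or Cuthrell and Biegler can lose an arbitrarily large factor in the leading term.

## 1. INTRODUCTION

Consider the nonlinear program

$$\min_x f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\tag{1.1}$$

with $f:R^n\to R$, $g:R^n\to R^m$ and $h:R^n\to R^k$. Write $c=(g,h)$, $w=(u,v)$ and $L(x,w)=f(x)+w^Tc(x)$. Gradients are taken with respect to $x$, and $\|\cdot\|$ is the Euclidean norm.

At an iterate $x^i$, an SQP method solves

$$\min_d\ \nabla f(x^i)^Td+\tfrac12d^TB^id\quad\text{s.t.}\quad g(x^i)+\nabla g(x^i)^Td\le0,\quad h(x^i)+\nabla h(x^i)^Td=0\tag{1.2}$$

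for a direction $d^i$ and a multiplier $\bar w^i$. It then sets $x^{i+1}=x^i+\lambda^id^i$. Han (1977) chose the stepsize by decreasing

$$P(x)=f(x)+\sigma\theta(x),\qquad\theta(x)=\|g(x)_+\|_1+\|h(x)\|_1,$$

with $\sigma$ larger than the multipliers. This test can reject very good steps (Maratos, 1978). The smaller, changing weights of Powell (1977) can cause cycling (Chamberlain, 1979). The watchdog technique of Chamberlain et al. (1982) addresses both difficulties but may have to return to a stored point.

Augmented Lagrangian line searches were studied by Schittkowski (1981), Powell and Yuan (1986) and Gill et al. (1992), among others. Cuthrell and Biegler (1983) set a demanding goal for such a search. They wanted convergence under the Mangasarian–Fromovitz constraint qualification (MFCQ), a bounded penalty parameter, and no needless shortening of steps.

Their function does not meet this goal. The proof of their bound on the parameter (their Theorem 3.3) replaces $\|d\|$, in a negative term, by the larger norm of the primal-dual step. Section 5 below shows that the function can shorten every step of a long run, whatever parameter is used.

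Most results on unit steps concern the final, superlinear phase of a run. For the whole run, $O(\epsilon^{-2})$ bounds were obtained by Cartis et al. (2011), Facchinei et al. (2021) and Curtis et al. (2024). Their coefficients grow with the penalty parameter, or a multiplier bound, and with the curvature of the individual constraints. The linear rate of Anitescu (2000) for degenerate problems also depends on the penalty parameter. Bai and Mei (2018) obtained a rate governed by the reduced Hessian alone, but locally, with a constant stepsize and linearly independent equality constraints.

We obtain rates of this last kind for a globally convergent line search, with inequalities and without linear independence. The parameters must be large enough, but overestimating them affects only lower order terms.

Section 2 derives the line search. Section 3 proves global convergence and the main results, Theorems 3.2–3.4. Section 4 gives an algorithm for choosing the parameters. Section 5 compares the method with earlier line searches on two examples.

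## 2. THE AUGMENTED LAGRANGIAN LINE SEARCH

Suppose first that there are only equality constraints and that $A=\nabla h(x)$ has full column rank. Let $\hat v$ minimize $\|\nabla L(x,v)\|$. Completing the square gives, for any trial point $y$,

$$\max_v\Big\{L(y,v)-\frac{\|\nabla L(x,v)\|^2}{2\alpha}\Big\}=f(y)+\hat v^Th(y)+\frac\alpha2h(y)^T(A^TA)^{-1}h(y)-\frac{\|\nabla L(x,\hat v)\|^2}{2\alpha}.$$

The right side is an augmented Lagrangian in $y$ plus a constant. The left side extends directly to inequalities and dependent gradients. Put

$$Y_\sigma=\{w=(u,v):u\ge0,\ \|w\|_\infty\le\sigma\},$$

$$M(y;x)=\max_{w\in Y_\sigma}\Big\{L(y,w)-\frac1{2\alpha}\|\nabla L(x,w)\|^2\Big\},\qquad V(x)=M(x;x).\tag{2.1}$$

The function $V$ is continuous. Since $P(x)=\max_{w\in Y_\sigma}L(x,w)$, we have $V\le P$.

These functions have a history. With $\sigma=\infty$, $V$ is the exact penalty function of Fletcher (1973); see also Estrin et al. (2020). It is related to the forward-backward envelope (Stella et al., 2017). Freezing the gradients of such a function during the search is due to Boggs and Tolle (1989), and Boggs et al. (1999) treated inequalities through slack variables. The dual of (2.1) resembles the second order correction problem of Fletcher (1982), although no correction is applied here. Our contribution is the acceptance test below and its analysis.

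Drop the iteration index and define

$$b=d^TBd,\qquad f_d=f(x)+\nabla f(x)^Td,\qquad z=-c(x)-\nabla c(x)^Td,\qquad D=V(x)-f_d.$$

The inequality components of $z$ are nonnegative and its equality components vanish. The optimality conditions of (1.2) give $\nabla L(x,\bar w)=-Bd$ and $\bar w^Tz=0$. Hence

$$L(x,w)+\nabla L(x,w)^Td=f_d-w^Tz\quad\text{for all }w,\qquad L(x,\bar w)=f_d+b.\tag{2.2}$$

For $y=x+\lambda d$, let $\tilde w$ be a maximizer in (2.1) and put $\tilde p=\nabla L(x,\tilde w)$. Fix $\delta\in(0,\tfrac14)$. **The line search accepts the first $\lambda\in\{1,\frac12,\frac14,\dots\}$ for which**

$$M(x+\lambda d;x)\le V(x)-\delta\lambda\Big(D+\frac{\|\tilde p\|^2}\alpha\Big).\tag{2.3}$$

The only new data needed at a trial point are $f(y)$ and $c(y)$. The term in $\tilde p$ will pay for replacing the old gradients by the new ones.

## 3. CONVERGENCE OF THE LINE SEARCH

If $d=0$, then $x$ is a Kuhn–Tucker point and the method stops. We therefore take $d\ne0$, and we assume the following.

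**(A1)** The gradient $\nabla f$ is Lipschitz on $R^n$ with constant $\ell_f$. The $\nabla c_j$ are Lipschitz with constants whose sum is $\ell_c$.

**(A2)** The matrices $B^i$ are symmetric, and $\beta I\preceq B^i\preceq\bar\beta I$ with $\beta>0$.

**(A3)** Each QP (1.2) is solvable, and $\|\bar w^i\|_\infty\le\mu$.

Given (A2), assumption (A3) holds, for example, if the iterates stay in a compact set on which the linearized constraints are consistent and satisfy MFCQ.

Put $K=\bar\beta+\ell_f+\sigma\ell_c$. Then $\nabla L(\cdot,w)$ is $K$-Lipschitz for every $w\in Y_\sigma$. For the accepted point $x^+=x+\lambda d$, define

$$E=\frac1\lambda\Big(\|\nabla f(x^+)-\nabla f(x)\|+\sigma\sum_j\|\nabla c_j(x^+)-\nabla c_j(x)\|\Big)\le K\|d\|.$$

Throughout this section, $\sigma$ and $\alpha$ are fixed and satisfy, at every iteration,

$$\sigma\ge\max\{2,2\|\bar w\|_\infty\},\qquad\|Bd\|^2\le\delta^2\alpha b,\tag{3.1}$$

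$$E^2\le\delta^2\alpha b.\tag{3.2}$$

These conditions hold automatically when

$$\sigma\ge\max\{2,2\mu\},\qquad\alpha\ge\alpha_1:=\frac{K^2}{\delta^2\beta}.$$

Section 4 enforces them without knowledge of the constants.

**Lemma 3.1**

Under (3.1), $D\ge(1-\delta)b$. If a stepsize $\lambda\in(0,1]$ fails (2.3), then the remainder

$$R=L(x+\lambda d,\tilde w)-L(x,\tilde w)-\lambda\tilde p^Td$$

satisfies

$$R>(1-2\delta)\lambda b,\tag{3.3}$$

and

$$D+\tilde w^Tz+\frac{\|\tilde p\|^2}{4\alpha}\le K\|d\|^2.\tag{3.4}$$

The accepted stepsize is at least $\beta/(2K)$.

**Proof**

Using $\bar w$ in the definition of $V$ gives $D\ge b-\|Bd\|^2/(2\alpha)\ge(1-\delta)b$. By (2.2),

$$\begin{aligned}M(x+\lambda d;x)&=(1-\lambda)\Big[L(x,\tilde w)-\frac{\|\tilde p\|^2}{2\alpha}\Big]+\lambda\Big[f_d-\tilde w^Tz-\frac{\|\tilde p\|^2}{2\alpha}\Big]+R\\&\le V(x)-\lambda\Big[D+\tilde w^Tz+\frac{\|\tilde p\|^2}{2\alpha}\Big]+R.\end{aligned}$$

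Failure of (2.3) therefore implies

$$\lambda\Big[(1-\delta)D+\tilde w^Tz+\frac{\|\tilde p\|^2}{4\alpha}\Big]<R\le\frac K2\lambda^2\|d\|^2.$$

All three terms in brackets are nonnegative, so (3.3) and (3.4) follow. Since $1-2\delta>\frac12$, a rejected stepsize exceeds $\beta/K$. The accepted stepsize is either one or half of a rejected one. ∎

The next lemma passes from the frozen function $M$ to the fixed function $V$. It needs no continuity of the multipliers.

**Lemma 3.2**

(a) Every accepted step satisfies

$$V(x^+)\le V(x)-\frac\delta2\lambda D\le V(x)-\frac\delta3\lambda b.\tag{3.5}$$

(b) For any $x\in R^n$, let $p=\nabla L(x,w)$ at a maximizer $w$ defining $V(x)$, and put $s=-p/\alpha$. Then

$$P(x+s)+\frac{\alpha-K}2\|s\|^2\le V(x).\tag{3.6}$$

**Proof**

The linearization at $\tilde w$ of the concave objective in (2.1) is also maximized at $\tilde w$. Thus

$$L(y,w)-\frac1\alpha\tilde p^T\nabla L(x,w)+\frac{\|\tilde p\|^2}{2\alpha}\le M(y;x)\qquad(w\in Y_\sigma).\tag{3.7}$$

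(a) Take $y=x^+$. Apply the inequality $-\|q\|^2\le-2\tilde p^Tq+\|\tilde p\|^2$ with $q=\nabla L(x^+,w)$, and then use (3.7). This gives

$$L(x^+,w)-\frac{\|\nabla L(x^+,w)\|^2}{2\alpha}\le M(x^+;x)+\frac1\alpha\tilde p^T\big(\nabla L(x,w)-\nabla L(x^+,w)\big).$$

The last term is at most $\lambda E\|\tilde p\|/\alpha$. Maximizing over $w$ and using (2.3), we get

$$V(x^+)\le V(x)-\delta\lambda D+\frac\lambda\alpha\big(E\|\tilde p\|-\delta\|\tilde p\|^2\big)\le V(x)-\delta\lambda D+\frac{\lambda E^2}{4\delta\alpha}.$$

Now (3.2) and $D\ge\frac34b$ give (3.5).

(b) With $y=x$, (3.7) reads $L(x,w)+\nabla L(x,w)^Ts\le V(x)-\frac\alpha2\|s\|^2$. The left side is at least $L(x+s,w)-\frac K2\|s\|^2$. Maximizing over $w$ gives (3.6). ∎

**Theorem 3.1**

If $\{x^i\}$ has an accumulation point, then $\sum_i\|d^i\|^2<\infty$. Every accumulation point is a Kuhn–Tucker point of (1.1), with a multiplier in $Y_{\sigma/2}$.

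**Proof**

Lemmas 3.1 and 3.2 give

$$V(x^{i+1})\le V(x^i)-\frac{\delta\beta^2}{6K}\|d^i\|^2.\tag{3.8}$$

By continuity, the decreasing sequence $V(x^i)$ is bounded below by the value of $V$ at an accumulation point. This proves summability. Now take a subsequence along which both $x^i$ and $\bar w^i$ converge, and pass to the limit in the optimality conditions of (1.2). ∎

### Stepsizes and Iteration Counts

For $u\ge0$, measure the Kuhn–Tucker error by

$$\kappa(x,w)=\max\{\|\nabla L(x,w)\|,\ \theta(x),\ u^Tg(x)_-\},\qquad g_-=\max(-g,0).$$

Fix $\tau\in(0,1]$. Call a vector $s$ *$\tau$-tangent at $(x,w)$* if $|\nabla c_j(x)^Ts|\le\tau\|s\|$ for every equality constraint and for every inequality constraint with $u_j\ge\tau$. The rate results use one more assumption.

**(A4)** The iterates lie in a set $X$ on which $\sum_j\|\nabla c_j\|\le G$, where $G\ge1$. A number $\rho>0$ satisfies

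$$L(x+s,w)-L(x,w)-\nabla L(x,w)^Ts\le\frac\rho2\|s\|^2\tag{3.9}$$

whenever $x\in X$, $u\ge0$, $\kappa(x,w)\le\tau$, $\|s\|\le\tau$, and $s$ is $\tau$-tangent at $(x,w)$.

**Remark 3.1**

The number $\rho$ is essentially the largest eigenvalue of the reduced Hessian. Suppose that the data are $C^2$, that $X$ is compact, and that MFCQ holds at the feasible points of $X$. Let $\rho^*$ be the supremum of $s^T\nabla^2L(x,w)s$ over Kuhn–Tucker pairs with $x\in X$ and unit vectors $s$ orthogonal to all $\nabla h_j$ and to all $\nabla g_j$ with $u_j>0$. Then every $\rho>\max\{\rho^*,0\}$ satisfies (3.9) for some $\tau>0$.

To see this, take a sequence of violations with $\tau\to0$ and $x$ converging. The multipliers are bounded, since otherwise a normalized limit would satisfy $\nabla c\,w=0$, $u\ge0$ and $u^Tg_-=0$, contrary to MFCQ. A limit of $(x,w,s/\|s\|)$ then gives $\rho^*\ge\rho$, a contradiction.

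The next theorem shows that each rejection of a short step has a reason that does not involve the penalty parameters.

**Theorem 3.2**

Assume (A4), and let

$$\alpha\ge\alpha_2:=400K(G/\tau)^4,\qquad r=\frac\tau{\alpha+\sigma G}.$$

Suppose that $\|d\|\le r$ and that a stepsize $\lambda$ is rejected. Then $\kappa(x,\tilde w)\le\tau$, the direction $d$ is $\tau$-tangent at $(x,\tilde w)$, and (3.3) holds.

Consequently, whenever $\|d\|\le r$, the accepted stepsize is at least

$$\lambda_\rho:=\min\{1,\beta/(2\rho)\},$$

and it equals one if $d^TBd\ge\rho\|d\|^2$.

**Proof**

By (3.4), $\|\tilde p\|\le2\sqrt{\alpha K}\|d\|\le\alpha r\le\tau$. Feasibility of $d$ in (1.2) gives $\theta(x)\le G\|d\|\le\tau/\sigma$. Since $-g_j=z_j+\nabla g_j^Td$, (3.4) also gives

$$\tilde u^Tg_-\le K\|d\|^2+\sigma G\|d\|\le\tau.$$

Thus $\kappa(x,\tilde w)\le\tau$.

Let $j$ index an equality, or an inequality with $\tilde u_j\ge\tau$. Choose $t$ so that

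$$|t|=\frac{\alpha\tau\|d\|}{2G^2},\qquad t\,\nabla c_j^Td\le0.$$

Let $\hat w$ be $(\bar w+\tilde w)/2$ with $t$ added to its $j$th component. Since $|t|\le\tau/2\le\sigma/4$, we have $\hat w\in Y_\sigma$. Also $\hat w^Tz=\frac12\tilde w^Tz+tz_j\le\tilde w^Tz$.

Write $\nabla L(x,\hat w)=p_0+t\nabla c_j$, where

$$p_0=\tfrac12(\tilde p-Bd),\qquad\|p_0\|\le\tfrac32\sqrt{\alpha K}\|d\|.$$

Using $\hat w$ in the definition of $V$, together with (2.2), gives

$$D\ge-\hat w^Tz-(p_0+t\nabla c_j)^Td-\frac{\|p_0\|^2+t^2G^2}\alpha.$$

Hence, by (3.4),

$$|t|\,|\nabla c_j^Td|\le\Big(K+\tfrac32\sqrt{\alpha K}+\tfrac94K\Big)\|d\|^2+\frac{t^2G^2}\alpha\le5\sqrt{\alpha K}\|d\|^2+\frac{t^2G^2}\alpha.$$

Dividing by $|t|$ yields

$$|\nabla c_j^Td|\le\Big(\frac{10G^2}\tau\sqrt{\frac K\alpha}+\frac\tau2\Big)\|d\|\le\tau\|d\|.$$

So $d$ is $\tau$-tangent, and (3.9) applies with $s=\lambda d$. Together with (3.3), it shows that every rejected stepsize exceeds $b/(\rho\|d\|^2)$. The last two assertions follow. ∎

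**Theorem 3.3**

Assume (A4), and suppose that $f+2\mu\theta\ge f_{\rm low}$ on $R^n$. Let $\sigma\ge\max\{2,2\mu\}$ and $\alpha\ge\max\{\alpha_1,\alpha_2\}$. If $x^0$ is feasible, put $\Delta=f(x^0)-f_{\rm low}$. Otherwise put

$$\Delta=\sup\{f(x):x\in X,\ \theta(x)\le\tau\}+\tau-f_{\rm low}.$$

Define

$$\Delta_0=P(x^0)-f_{\rm low},\qquad S=\frac{6K\Delta_0}{\delta\beta^2},\qquad C_1=\frac{2K}\beta\Big(\Delta_0+\frac{KS}2\Big).$$

Then $\|d^i\|\le r$, and hence $\lambda^i\ge\lambda_\rho$, at all but at most $S/r^2$ iterations. For every $\epsilon>0$, the number of iterations with $\kappa(x^i,\bar w^i)>\epsilon$ is at most

$$\frac{3\bar\beta\Delta}{\delta\lambda_\rho}\,\epsilon^{-2}+C_1\epsilon^{-1}+\frac S{r^2}.\tag{3.10}$$

**Proof**

Since $\alpha\ge K$, (3.6) gives $V\ge f_{\rm low}$. Summing (3.8) gives $\sum_i\|d^i\|^2\le S$, which proves the first assertion.

Consider the first iterate with $\|d\|\le r$. There $\sigma\theta\le\tau$, and $V$ is at most both $P(x^0)$ and $f+\tau$. So $V\le f_{\rm low}+\Delta$ at this iterate.

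If $\|d\|\le r$ and $\|\nabla L(x,\bar w)\|=\|Bd\|>\epsilon$, then $b>\epsilon^2/\bar\beta$. By (3.5) and Theorem 3.2, such an iteration decreases $V$ by at least $\delta\lambda_\rho\epsilon^2/(3\bar\beta)$. The first term of (3.10) therefore bounds the number of these iterations.

It remains to treat feasibility and complementarity. By (2.2),

$$P(x+\lambda d)\le(1-\lambda)P(x)+\lambda f_d+\frac K2\|d\|^2,$$

$$P(x)-f_d=\sigma\theta-\bar w^Tc+b\ge\theta+\bar u^Tg_-.$$

Summing over the iterations and using $\lambda\ge\beta/(2K)$ gives

$$\sum_i\big[\theta(x^i)+(\bar u^i)^Tg(x^i)_-\big]\le C_1.$$

At most $C_1/\epsilon$ of these summands exceed $\epsilon$. ∎

**Remark 3.2**

With $B^i=\rho I$ and $\delta=\frac18$, the leading term is $48\rho\Delta\epsilon^{-2}$. All but $S/r^2$ iterations then use a single evaluation of the functions and their gradients.

Carmon et al. (2020) proved that every deterministic method needs at least an absolute constant times $\rho\Delta\epsilon^{-2}$ evaluations to reach $\|\nabla f\|\le\epsilon$ on some unconstrained problem of high enough dimension, with $\rho$-Lipschitz gradient and $f(x^0)-\inf f\le\Delta$. Such problems satisfy our assumptions with constants independent of $\epsilon$ and $n$. The leading term is therefore optimal up to a constant factor.

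### Local Convergence

From here to the end of the section, the data are $C^2$ near $x^*$, and $f^*=f(x^*)$. We use the theorem of Hoffman (1952): the distance from a point to the solution set of a fixed, consistent system of linear equations and inequalities is at most a constant times the violation of that system.

**Theorem 3.4**

Assume (A4). Let $x^*$ be an accumulation point near which

$$P(x)\ge f^*+\frac\gamma2\|x-x^*\|^2,\qquad\gamma>0.\tag{3.11}$$

Let $\alpha\ge\max\{\alpha_2,\alpha_3\}$, where $\alpha_3=\gamma+16(5+16K/\gamma)^2K^3/\beta^2$. Then $x^i\to x^*$. For large $i$, the quantity $\Phi^i=V(x^i)-f^*$ satisfies

$$\frac\gamma4\|x^i-x^*\|^2\le\Phi^i,\qquad\Phi^{i+1}\le\Big(1-\frac{\delta\lambda_\rho}{4+6\bar\beta/\gamma}\Big)\Phi^i.$$

**Proof**

*Growth of $V$ and convergence.* By Theorem 3.1, $V(x^*)=P(x^*)=f^*$. Put $e=x-x^*$ and $\Phi=V(x)-f^*$. The vector $s$ in (3.6) satisfies $\frac\alpha2\|s\|^2\le P(x)-V(x)$, so it tends to zero with $e$. Since $\alpha-K\ge\gamma$, on a ball about $x^*$ we have

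$$\Phi\ge\frac\gamma2\big(\|e+s\|^2+\|s\|^2\big)\ge\frac\gamma4\|e\|^2.\tag{3.12}$$

Because $\Phi^i\to0$, late iterates avoid any fixed annulus about $x^*$ in this ball. Because $d^i\to0$, they cannot cross it. Hence $x^i\to x^*$.

*Size of the step.* Let $\Lambda$ be the multiplier set at $x^*$. It is convex and meets $Y_{\sigma/2}$. We can therefore choose $w^\circ\in\Lambda$ with $\|w^\circ\|_\infty<\sigma$ and with $u_j^\circ>0$ for every $j$ for which some member of $\Lambda$ has $u_j>0$. By (2.2) and Lipschitz continuity,

$$f_d\ge L(x,w^\circ)+\nabla L(x,w^\circ)^Td\ge f^*-\tfrac K2\|e\|^2-K\|e\|\|d\|,$$

$$f_d+b=L(x,\bar w)\le f^*+\tfrac K2\|e\|^2+K\|e\|\|d\|.$$

Subtracting gives $\|d\|\le3K\|e\|/\beta$. So $q=\nabla L(x^*,\bar w)$ satisfies $\|q\|\le K_1\|e\|$, with $K_1=4K^2/\beta$.

*A bound on $q^Te$.* For large $i$, $\bar u$ vanishes on the constraints inactive at $x^*$. Hoffman's theorem gives $w^*\in\Lambda$ with $\|\bar w-w^*\|=O(\|e\|)$. Put

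$$T=4+16K/\gamma,\qquad\hat w=w^\circ+T(\bar w-w^*).$$

If $u^\circ_j=0$, then $u_j^*=0$ and so $\hat u_j\ge0$. It follows that $\hat w\in Y_\sigma$ for large $i$. Also $L(x^*,\hat w)=f^*$ and $\nabla L(x^*,\hat w)=Tq$. Using $\hat w$ in the definition of $V$ gives

$$\Phi\ge Tq^Te-\frac K2\|e\|^2-\frac{(T+1)^2K_1^2}{2\alpha}\|e\|^2\ge Tq^Te-K\|e\|^2.$$

By (3.12), $q^Te\le\Phi/4$.

*Contraction.* The trapezoidal rule gives

$$L(x,\bar w)-f^*=\tfrac12(q-Bd)^Te+o(\|e\|^2).$$

By (3.12), the last term is eventually at most $\Phi/8$, and

$$\tfrac12\|Bd\|\|e\|\le\sqrt{\bar\beta b\Phi/\gamma}\le\Phi/4+\bar\beta b/\gamma.$$

Since $\Phi=D+f_d-f^*$ and $f_d\le L(x,\bar w)$, we obtain $\Phi\le D+\Phi/2+\bar\beta b/\gamma$. With $b\le\frac43D$, this gives

$$\Phi\le(2+3\bar\beta/\gamma)D.$$

The result now follows from (3.5) and Theorem 3.2. ∎

**Remark 3.3**

Suppose that MFCQ holds at $x^*$ and that $\sigma>\|w\|_\infty$ for every multiplier $w$. If $f$ grows quadratically with modulus $\gamma'$ on the feasible set, then (3.11) holds for every $\gamma\in(0,\gamma')$.

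Indeed, a sequence violating (3.11) would have a limiting unit direction $s$ with $P'(x^*;s)\le0$, so $s$ would be a critical direction. Apply the second order necessary condition (Bonnans and Shapiro, 2000) to $f-\frac{\gamma'}2\|\cdot-x^*\|^2$. It gives a multiplier $w$ with $s^T\nabla^2L(x^*,w)s\ge\gamma'$, and $P\ge L(\cdot,w)$ yields a contradiction.

Finally, the line search preserves superlinear convergence. This needs neither (A4) nor the thresholds $\alpha_2,\alpha_3$. Condition (b) below is the hypothesis of Cuthrell and Biegler on $B^i$, imposed for each multiplier.

**Theorem 3.5**

Let $x^i\to x^*$. Then $\lambda^i=1$ for all large $i$ if either

(a) $\|x^i+d^i-x^*\|=o(\|x^i-x^*\|)$, or

(b) $(d^i)^T(\nabla^2L(x^*,w)-B^i)d^i\le o(\|d^i\|^2)$ for each multiplier $w$ at $x^*$.

**Proof**

Suppose that the unit step is rejected along a subsequence. Write $o$ for terms that are $o(\|d\|^2)$.

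(a) Put $y=x+d$, so that $y-x^*=o(\|d\|)$. Since $L(x^*,\tilde w)\le f^*$,

$$M(y;x)+\delta\frac{\|\tilde p\|^2}\alpha\le f^*+\|\tilde p\|\|y-x^*\|-\frac{\|\tilde p\|^2}{4\alpha}+o\le f^*+\alpha\|y-x^*\|^2+o=f^*+o.\tag{3.13}$$

Pass to a further subsequence on which the support of $\bar u$ is fixed and $\bar w\to w^\infty$. The constraints in this support are active at $x^*$. The multipliers at $x^*$ whose inequality part vanishes off this support form a polyhedron containing $w^\infty$. By Hoffman's theorem, it contains a point $w^*$ within $O(\|d\|)$ of $\bar w$. Eventually $w^*\in Y_\sigma$.

Let $W=\nabla^2L(x^*,w^\infty)$ and $\omega=d^TWd$. Taylor expansion and (2.2) give

$$L(x,\bar w)=f^*+b-\frac\omega2+o,\qquad L(x,w^*)=f^*+\frac\omega2+o,\qquad f_d=f^*-\frac\omega2+o.$$

Moreover, $\|\nabla L(x,w^*)\|=\|Wd\|+o(\|d\|)\le E+o(\|d\|)$. Using $\bar w$ and $w^*$ in the definition of $V$, with (3.1) and (3.2), gives

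$$V(x)-f^*\ge b-\frac\omega2-\frac{\delta^2}2b+o,\qquad V(x)-f^*\ge\frac\omega2-\frac{\delta^2}2b+o.$$

Add these with weights $\frac12-\delta$ and $\frac12$. We find

$$V(x)-\delta D-f^*=(1-\delta)(V(x)-f^*)-\frac{\delta\omega}2+o\ge\Big(\frac12-\delta-\frac{\delta^2}2\Big)b+o\ge\frac b5+o.$$

Together with (3.13), this shows that the unit step eventually passes (2.3), a contradiction.

(b) By (3.4), any accumulation point $w$ of the vectors $\tilde w$ is a multiplier at $x^*$. Along the corresponding subsequence,

$$R=\tfrac12d^T\nabla^2L(x^*,w)d+o\le\tfrac12b+o.$$

This contradicts (3.3). ∎

## 4. AN ALGORITHM FOR CHOOSING THE PENALTY PARAMETERS

Conditions (3.1) and (3.2) involve only computed quantities. Start with any $\sigma^0\ge2$ and $\alpha^0>0$, and repeat the following steps.

a) Solve (1.2). Stop if $d=0$.

b) Double $\sigma$ while $\sigma<2\|\bar w\|_\infty$. Double $\alpha$ while $\|Bd\|^2>\delta^2\alpha b$.

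c) Compute $V(x)$ and $D$. Halve $\lambda$, starting from one, until (2.3) holds.

d) Move to $x+\lambda d$ and evaluate the gradients there. Double $\alpha$ while $E^2>\delta^2\alpha b$.

A step is never withdrawn, even when d) increases $\alpha$.

**Theorem 4.1**

Under (A1)–(A3), the algorithm is well defined, and

$$\sigma\le\max\{\sigma^0,4\mu\},\qquad\alpha\le\max\{\alpha^0,2\alpha_1\},$$

where $\alpha_1$ is evaluated at this bound on $\sigma$. The conclusions of Theorems 3.1 and 3.5 hold for all initial parameter values. If $\sigma^0\ge2\mu$ and $\alpha^0\ge\alpha_1$, with $\alpha_1$ evaluated at $\sigma^0$, the parameters never change.

**Proof**

Step b) enforces (3.1), so step c) terminates by Lemma 3.1. The parameter $\sigma$ is doubled only when it is below $2\mu$, and $\alpha$ only when it is below the current $\alpha_1$. This proves the bounds and the last assertion. After the last change, (3.1) and (3.2) hold with fixed parameters, and Section 3 applies to the rest of the run. ∎

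The updates need not reach $\alpha_2$ or $\alpha_3$. However, large values do not affect the leading term of (3.10), so that term can be attained without knowing the thresholds.

**Corollary 4.1**

Consider runs satisfying (A1)–(A4) and $f+2\mu\theta\ge f_{\rm low}$ with common constants, and with common bounds on $f(x^0)$ and $\theta(x^0)$. Given $\epsilon\in(0,1)$, choose

$$\sigma^0=2+\ln(1/\epsilon),\qquad\alpha^0=(\sigma^0)^3.$$

As $\epsilon\to0$, the number of iterations with $\kappa(x^i,\bar w^i)>\epsilon$ is at most

$$\frac{3\bar\beta\Delta}{\delta\lambda_\rho}\epsilon^{-2}+O\big(\epsilon^{-1}\ln^4(1/\epsilon)\big),$$

uniformly over these runs.

**Proof**

We have $\alpha_1=O(\sigma^2)$ and $\alpha_2=O(\sigma)$. For small $\epsilon$, the parameters therefore stay constant and Theorem 3.3 applies. Its constants satisfy $C_1=O(\sigma^4)$ and $S/r^2=O(\sigma^8)$. ∎

## 5. ILLUSTRATIONS OF THE LINE SEARCH

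### A. Merit functions that do not reward feasibility

Cuthrell and Biegler use the function

$$L^*=f+u^Tg_++v^Th+\frac\alpha2\|(g_+,h)\|^2.$$

They count it as an advantage that satisfied inequalities make no contribution. Like the functions of Han and Powell, $L^*$ equals $f$ at feasible points. The following variant of the Maratos circle problem shows what this property can cost.

Let $\Gamma\ge8$, $0<\epsilon\le\frac14$ and $\eta=2\epsilon$. Consider

$$\min\ \Gamma(x_1^2+x_2^2-1)+\varphi(x_3)\quad\text{s.t.}\quad1-x_1^2-x_2^2\le0,\qquad x^0=(1,0,0).$$

Here $\varphi(0)=0$ and $\varphi'=-\eta$ on $(-\infty,1+1/\eta]$. Beyond this interval, $\varphi'$ increases with slope one until it reaches zero, and it then stays zero. In the radial, angular and axial orthonormal frame at $x^i$, take

$$B^i=\begin{pmatrix}1&0&0\\0&1&-1\\0&-1&2\end{pmatrix}.$$

**Proposition 5.1**

Suppose that a line search requires decrease of a merit function that equals $f$ on the feasible set. Suppose also that it reduces the unit step by halving or by minimizing the interpolating quadratic. Then it needs at least $\Gamma/(16\epsilon^2)$ iterations to reach $\kappa\le\epsilon$ on this problem, whatever its parameters.

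With parameters as in Theorem 3.3, the test (2.3) needs at most $108/(\delta\epsilon^2)+O(1/\epsilon)$ iterations. Only the lower order term depends on $\Gamma$.

**Proof**

At a feasible point, put $\xi=x_1^2+x_2^2-1\ge0$. The QP solution has angular and axial components both equal to $-\varphi'(x_3)$. Its radial component and multiplier are

$$d_r=-\frac\xi{2\sqrt{1+\xi}},\qquad\bar u=\Gamma-\frac\xi{4(1+\xi)}.$$

For any stepsize $\lambda\in(0,1]$,

$$\xi^+=(1-\lambda)\xi+\lambda^2\big(d_r^2+\varphi'(x_3)^2\big).\tag{5.1}$$

Thus all iterates and trial points lie in the feasible region $X=\{0\le\xi\le3\}$.

Let $\bar\lambda$ be the power of $\frac12$ in $[2/\Gamma,4/\Gamma)$. We show by induction that $\xi\le\frac32\bar\lambda\eta^2$ and $\lambda\le\bar\lambda$ as long as $x_3\le1/\eta$. Initially $\xi=0$. The change in $f$ along the step is

$$-\lambda(\Gamma\xi+\eta^2)+\Gamma\lambda^2(d_r^2+\eta^2).$$

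It is negative only if $\lambda<\xi/\eta^2+1/\Gamma\le2\bar\lambda\le1$. The unit step is therefore rejected, and either reduction rule gives $\lambda\le\bar\lambda$. Since $d_r^2\le\eta^2/2$, (5.1) preserves the bound on $\xi$.

Each of these iterations increases $x_3$ by less than $4\eta/\Gamma$. While $x_3\le1/\eta$, we have $\|\nabla L\|\ge\eta>\epsilon$ for every multiplier. At least $\Gamma/(4\eta^2)$ iterations are therefore needed.

For the second assertion, take $\beta=\frac13$, $\bar\beta=3$, $\mu=\Gamma$, $G=4$, $\tau=1$ and $f_{\rm low}=-2$. On $X$, the inequality $\|\nabla L\|\le1$ implies $2|\Gamma-u|\le1$. Hence (3.9) holds with $\rho=1$. Theorem 3.3 applies with $\lambda_\rho=\frac16$ and $\Delta=2$. ∎

### B. A single multiplier estimate does not suffice under MFCQ

This example adapts a construction of Anitescu (2000). Let $a_1,a_2,a_3\in R^2$ be unit vectors at angles $0^\circ$, $60^\circ$ and $120^\circ$. Put $q_j(y)=2(a_j^Ty)^2-\frac54\|y\|^2$, and consider

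$$\min_{y,t}\ t\quad\text{s.t.}\quad q_j(y)-t\le0,\qquad j=1,2,3.$$

MFCQ holds everywhere, and $\max_jq_j\ge\|y\|^2/4$. The origin is the only Kuhn–Tucker point, and its multipliers form the unit simplex.

For any multiplier $u$, the matrix of the form $\sum_ju_jq_j$ has trace $-\frac12$. There are therefore arbitrarily small $y\ne0$ with $\sum_ju_jq_j(y)\le-\|y\|^2/4$. At $t=-\frac54\|y\|^2$, all constraint values lie in $[0,2\|y\|^2]$. At this point $L^*$ coincides with the classical differentiable augmented Lagrangian, and both are at most

$$-\tfrac14\|y\|^2+6\alpha\|y\|^4.$$

For fixed $\alpha$, this is negative when $y$ is small. But both functions tend to zero along any sequence that converges to the solution with bounded nonnegative multipliers. A method that decreases either function with this $\alpha$ cannot produce such a sequence from this start. No fixed $\alpha$ therefore serves a whole neighborhood of the solution.

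For (2.3), take $\sigma=4$ and $\alpha\ge\alpha_1$. Here

$$P\ge\|y\|^2/4+|t-\max_jq_j|,$$

so by (3.6) the sublevel sets $\{V\le\nu\}$ shrink to the origin as $\nu\downarrow0$. Near the origin, $d$ is small and $\sum_j\bar u_j=1+(Bd)_3\le2$. By induction, (3.1), (3.2) and (3.5) hold along every run started in a small enough sublevel set. By Theorem 3.1, all these runs converge to the solution with the same two parameters.

## CONCLUSIONS

Under (A1)–(A3), the test (2.3) gives global convergence with bounded penalty parameters, and it preserves superlinear convergence on $C^2$ problems. Under the further hypotheses of Theorems 3.3 and 3.4, neither the leading term of the iteration bound nor the asymptotic linear rate depends on those parameters. Both are governed by the reduced curvature of the Lagrangian, also on degenerate problems.

The analysis has limits. Bounds on the Hessian approximations and the QP multipliers are assumed. Each trial point requires an auxiliary QP, so the method suits problems with expensive function evaluations. The thresholds and lower order constants are large and have not been optimized, and no numerical experiments are reported.

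## REFERENCES

Anitescu, M., "Degenerate Nonlinear Programming with a Quadratic Growth Condition," SIAM J. Optim., 10, p. 1116 (2000).

Bai, Y. and S. Mei, "Analysis of Sequential Quadratic Programming through the Lens of Riemannian Optimization," arXiv:1805.08756 (2018).

Boggs, P.T., A.J. Kearsley and J.W. Tolle, "A Global Convergence Analysis of an Algorithm for Large-Scale Nonlinear Optimization Problems," SIAM J. Optim., 9, p. 833 (1999).

Boggs, P.T. and J.W. Tolle, "A Strategy for Global Convergence in a Sequential Quadratic Programming Algorithm," SIAM J. Numer. Anal., 26, p. 600 (1989).

Bonnans, J.F. and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York (2000).

Carmon, Y., J.C. Duchi, O. Hinder and A. Sidford, "Lower Bounds for Finding Stationary Points I," Math. Prog., 184, p. 71 (2020).

Cartis, C., N.I.M. Gould and Ph.L. Toint, "On the Evaluation Complexity of Composite Function Minimization with Applications to Nonconvex Nonlinear Programming," SIAM J. Optim., 21, p. 1721 (2011).

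Chamberlain, R.M., "Some Examples of Cycling in Variable Metric Methods for Constrained Minimization," Math. Prog., 16, p. 378 (1979).

Chamberlain, R.M., M.J.D. Powell, C. Lemaréchal and H.C. Pedersen, "The Watchdog Technique for Forcing Convergence in Algorithms for Constrained Optimization," Math. Prog. Study, 16, p. 1 (1982).

Curtis, F.E., M.J. O'Neill and D.P. Robinson, "Worst-Case Complexity of an SQP Method for Nonlinear Equality Constrained Stochastic Optimization," Math. Prog., 205, p. 431 (2024).

Cuthrell, J.E. and L.T. Biegler, "Augmented Lagrangian Line Searches for Successive Quadratic Programming," Report DRC-06-43-83, Carnegie-Mellon University (1983).

Estrin, R., M.P. Friedlander, D. Orban and M.A. Saunders, "Implementing a Smooth Exact Penalty Function for General Constrained Nonlinear Optimization," SIAM J. Sci. Comput., 42, p. A1836 (2020).

Facchinei, F., V. Kungurtsev, L. Lampariello and G. Scutari, "Ghost Penalties in Nonconvex Constrained Optimization: Diminishing Stepsizes and Iteration Complexity," Math. Oper. Res., 46, p. 595 (2021).

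Fletcher, R., "An Exact Penalty Function for Nonlinear Programming with Inequalities," Math. Prog., 5, p. 129 (1973).

Fletcher, R., "Second Order Corrections for Non-differentiable Optimization," in *Numerical Analysis*, Lecture Notes in Mathematics 912, Springer, p. 85 (1982).

Gill, P.E., W. Murray, M.A. Saunders and M.H. Wright, "Some Theoretical Properties of an Augmented Lagrangian Merit Function," in *Advances in Optimization and Parallel Computing*, North-Holland, p. 101 (1992).

Han, S-P., "A Globally Convergent Method for Nonlinear Programming," JOTA, 22, p. 297 (1977).

Hoffman, A.J., "On Approximate Solutions of Systems of Linear Inequalities," J. Res. Nat. Bur. Standards, 49, p. 263 (1952).

Maratos, N., "Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems," Ph.D. Thesis, University of London (1978).

Powell, M.J.D., "A Fast Algorithm for Nonlinearly Constrained Optimization Calculations," Dundee Conference on Numerical Analysis (1977).

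Powell, M.J.D. and Y. Yuan, "A Recursive Quadratic Programming Algorithm That Uses Differentiable Exact Penalty Functions," Math. Prog., 35, p. 265 (1986).

Schittkowski, K., "The Nonlinear Programming Method of Wilson, Han, and Powell with an Augmented Lagrangian Type Line Search Function," Numer. Math., 38, p. 83 (1981).

Stella, L., A. Themelis and P. Patrinos, "Forward-Backward Quasi-Newton Methods for Nonsmooth Optimization Problems," Comput. Optim. Appl., 67, p. 443 (2017).
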